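# Ranking Experiments under Convex Sampling Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large samples, experiments are ranked by Kullback–Leibler (KL) divergences when the expected sample size is constrained, and by Rényi divergences when the sample size is fixed. We determine the rankings that lie between these two. We consider full-support experiments with finitely many states and signals, and any convex sampling cost $c$ whose growth rate $\gamma=\lim_t t^{-1}\log c(t)$ exists in $[0,\infty]$. Outside a knife-edge case, dominance in all decision problems at large budgets depends on $c$ only through $\gamma$. It is characterized by multivariate Rényi divergences truncated at $\gamma$, with the two known orders at $\gamma=0$ and $\gamma=\infty$. The proof finds the sharp rate at which one source can exactly reproduce every stopping policy of another while controlling an exponential moment of the sample size in each state. We also rank experiments when an expected-sample budget is combined with a hard cap. A cap that outgrows the budget, however quickly, yields a further order, governed by the Rényi divergences of order above one.

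## 1 Introduction

The comparison of experiments initiated by Blackwell (1953) has two different answers in large samples. If the sample size is fixed in advance, dominance in every decision problem requires larger Rényi divergences of all orders (Mu, Pomatto, Strack, and Tamuz, 2021, henceforth MPST; Farooq, Fritz, Haapasalo, and Tomamichel, 2024). If the decision maker chooses when to stop and only her expected sample size is constrained, larger KL divergences suffice (Li and Liu, 2026).

The first model forbids any overrun. The second charges the millionth observation of a long run the same price as the first. Many sampling problems lie in between: a trial can be extended, but subjects become harder to recruit, and a product test can run late, but not past the launch date. Li and Liu leave open how convex costs and hard caps affect the ranking. This paper answers both questions for full-support experiments with finitely many states and signals.

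Suppose that $t$ observations cost $c(t)$, where $c$ is convex. Experiment $F$ *large-budget dominates* $G$ if, once the budget for expected cost exceeds a common threshold, $F$ is at least as valuable as $G$ in every decision problem. Theorem 1 shows that the relevant feature of $c$ is its exponential growth rate $\gamma$, which we assume exists. It gives an explicit conversion rate
$$
\rho_\gamma(F\to G)=\sup_\alpha\frac{R^\gamma_\alpha(G)}{R_\alpha(F)},
$$
where $R_\alpha$ is a multivariate Rényi divergence and $R^\gamma_\alpha$ is its truncation at $\gamma$. Dominance holds if $\rho_\gamma<1$ and fails if $\rho_\gamma>1$.

Three regimes result. Every subexponential cost gives the KL order, and every superexponential cost gives the fixed-sample order. Exponential costs give a nested family of orders that connects the two.

The truncation reflects which histories are expensive. A history of length $t$ and probability $e^{-td}$ contributes about $e^{(\gamma-d)t}$ to expected cost. If $d<\gamma$, the history is rare but expensive, so it matters how well the experiment performs on it. If $d>\gamma$, sampling can be prolonged on that history almost for free. The growth rate therefore sets how far into the tails the comparison must reach.

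Sufficiency rests on Theorem 2. For $0<\gamma<\infty$ and $\rho>\rho_\gamma$, any policy for $G$ whose stopping time $T$ has the relevant exponential moments can be reproduced exactly from $F$, with a stopping time $N$ that satisfies
$$
\mathbb E^F_i\,e^{\gamma N/\rho}\le C\,\mathbb E_i^G\,e^{\gamma T}\qquad\text{in every state }i.
$$
The constant does not depend on the policy, and no rate below $\rho_\gamma$ works. The main obstacle is exactness. Li and Liu obtain it by repeating an attempt until it succeeds, but exponential moments multiply across attempts and are infinite for large $\gamma$. Our construction uses a single sample path and never restarts.

Theorem 3 treats a budget $n$ on the expected sample size together with a cap $M(n)$ on the realized sample size, when $M(n)/n$ has a limit in $[1,\infty]$. One might expect a very lax cap to leave the KL order intact. It does not. If $M(n)/n\to\infty$, then, again outside a knife-edge case, the ranking is determined by all the Rényi divergences of order above one.

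### 1.1 Related literature

The closest paper is Li and Liu (2026). We take from it the notion of large-budget dominance, the approach through exact reproduction, and the idea of calibrating proposals with a diagonally dominant linear system. For linear costs their results are stronger than ours: they allow general signal spaces and obtain a square-root remainder. Our contribution concerns nonlinear costs and caps, where expected evidence no longer determines the ranking in general.

For fixed sample sizes, Moscarini and Smith (2002) compare experiments one decision problem at a time. MPST characterize the uniform comparison for two states. Farooq et al. (2024, Theorem 19) treat finitely many states using the theory of preordered semirings. We use their index sets for multivariate Rényi divergences, and the last step of our calibration is related to the matrix inversion in their Lemma 12. We do not use their theorem. Under our assumptions, its conclusion comes out of our construction as a special case.

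Interpolation between fixed and sequential sampling has been studied for particular testing problems. Lalitha and Javidi (2016, 2020) derive error exponents for tests that overrun a nominal length with exponentially small probability. In Clerico, Wegel, Azangulov, and Rebeschini (2026), an exponentially decaying reward for rejection selects a Rényi order. The link between exponential length penalties and Rényi quantities goes back to Campbell (1965) in source coding. Each of these papers optimizes a given objective, whereas we need one comparison that covers all decision problems and all stopping policies.

Section 2 gives an example and Section 3 the model. Section 4 states the ranking theorem and Section 5 the reproduction theorem. Section 6 treats hard caps, and Section 7 concludes. Proofs are in the appendices.

## 2 A Motivating Example

We revisit the two label pools of Li and Liu (2026). The state is binary. A crowd label is correct with probability $0.75$. A label from the expert pool is blank with probability $0.9$, and otherwise is correct with probability $0.999$. The KL divergences are $0.549$ for the crowd and $0.689$ for the experts, so the expert pool dominates under linear costs.

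The weakness of the expert pool is that it can return a long run of blanks, and convex costs make such runs expensive. Table 1 shows when this matters. The critical growth rate is $\gamma^*\approx0.060$, at which total cost doubles about every $11.5$ labels. Appendix A.4 gives the calculation.

**Table 1. Does the expert pool large-budget dominate the crowd pool?**

| Constraint | Dominance |
|---|---|
| Subexponential cost, such as $t$ or $t^{10}$ | Yes |
| Cost $e^{\gamma t}-1$ with $\gamma<\gamma^*$ | Yes |
| Cost $e^{\gamma t}-1$ with $\gamma>\gamma^*$ | No |
| Superexponential cost | No |
| Expected sample size $n$ and cap $n^2$ | Yes |

A lax cap penalizes a different weakness. Consider a trained crowd whose labels are correct with probability $0.8$. Its KL divergence is $0.832$, so it dominates the expert pool under linear costs. It no longer does so under a cap of $n^2$, or even $2^n$. A decision maker can run up to the cap with small probability. On that event the expert pool can produce more extreme evidence than the trained crowd ever can, and some decision problems reward exactly that evidence.

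## 3 Model

### 3.1 Environment

The state space $\Theta$ has $K\ge2$ elements. All source experiments satisfy the following assumption.

**Assumption 1.** The experiment $E=(E_i)_{i\in\Theta}$ has a finite signal set $\mathcal X_E$, each signal has positive probability in each state, and $E_i\ne E_j$ for $i\ne j$.

In state $i$, observations are independent draws from $E_i$. We write $\mathbb P_i^E$ and $\mathbb E_i^E$ for probability and expectation.

A *policy* $(T,Z)$ consists of an almost surely finite stopping time $T\ge0$ and a signal $Z$ reported at time $T$. Both may use randomization that is independent of the state and the observations. The policy's *terminal experiment* is the family of laws of $Z$ across states. One policy *reproduces* another if they have the same terminal experiment.

### 3.2 Costs and large-budget dominance

A *sampling cost* is a convex, strictly increasing function $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$ whose *growth rate*
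$$
\gamma:=\lim_{t\to\infty}\frac{\log c(t)}{t}\in[0,\infty]
$$
exists. A decision problem $\mathcal D$ consists of a prior $\mu$, a finite action set, and state-dependent payoffs. Let $V_B^c(E;\mathcal D)$ be the supremum of the expected payoff over policies that report an action and satisfy
$$
\sum_i\mu_i\,\mathbb E_i^E\,c(T)\le B.
$$
Truncating a policy at a distant date barely changes its payoff and does not raise its cost. The supremum can therefore be taken over bounded stopping times.

**Definition 1.** Experiment $F$ *large-budget dominates* $G$ under $c$ if there is $\bar B<\infty$ such that $V^c_B(F;\mathcal D)\ge V^c_B(G;\mathcal D)$ for every $\mathcal D$ and every $B\ge\bar B$.

## 4 Ranking Experiments

### 4.1 The ranking theorem

For a distribution $Q$ on $\mathcal X_E$, let $d^E(Q)$ be the vector of KL divergences $d_i^E(Q):=\mathrm D(Q\|E_i)$. In state $i$, a sample of size $t$ has empirical distribution $Q$ with probability about $e^{-td_i^E(Q)}$. Write $I_{ij}(E):=\mathrm D(E_i\|E_j)$.

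For $\alpha\in\mathbb R^\Theta$ with $\sum_i\alpha_i=1$, the log Hellinger transform is
$$
\psi_E(\alpha):=\log\sum_x\prod_iE_i(x)^{\alpha_i}=\max_Q\{-\alpha\cdot d^E(Q)\},\tag{1}
$$
where the second equality is the Gibbs variational formula. We use two sets of such vectors, both excluding the unit vectors $e_k$:

- $A_+$ consists of those with $\alpha\ge0$.
- $A_-$ is the union over $k$ of the sets $A_-^k$ on which $\alpha_j\le0$ for all $j\ne k$.

The transform is negative on $A_+$ and positive on $A_-$. Up to normalization, $R_\alpha(E):=|\psi_E(\alpha)|$ is a multivariate Rényi divergence. Its order $\max_i\alpha_i$ is below one on $A_+$ and above one on $A_-$.

For $0<\gamma<\infty$, define the *truncated divergence* for $\alpha\in A_+$ by
$$
R_\alpha^\gamma(G):=\min\Big\{R_\alpha(G),\ \gamma\max_i\alpha_i\Big\}.\tag{2}
$$
For $\alpha\in A_-^k$, write $m_j(Q):=\max\{\gamma,d_j^G(Q)\}$ and define
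$$
R_\alpha^\gamma(G):=\sup_Q\ \min_{1\le u\le m_k(Q)/\gamma}\ \frac1u\Big\{-\alpha\cdot d^G(Q)+\sum_{j\ne k}|\alpha_j|\,\big(\gamma u-m_j(Q)\big)^+\Big\}.\tag{3}
$$

Setting $u=1$ in (3) gives back (1). A value $u>1$ is available only when $Q$ is rare enough in state $k$ that the time spent imitating it can be stretched by the factor $u$ at negligible cost. The sum is the additional evidence needed to keep that stretch affordable in the other states.

Set $R_\alpha^\infty:=R_\alpha$, and define the conversion rates
$$
\rho_\gamma(F\to G):=\sup_{\alpha\in A_+\cup A_-}\frac{R^\gamma_\alpha(G)}{R_\alpha(F)}\quad(0<\gamma\le\infty),\qquad
\rho_0(F\to G):=\max_{i\ne j}\frac{I_{ij}(G)}{I_{ij}(F)}.
$$

**Theorem 1 (Ranking of experiments).** *Let $F$ and $G$ satisfy Assumption 1, and let $c$ be a sampling cost with growth rate $\gamma\in[0,\infty]$.*

*(a) If $\rho_\gamma(F\to G)<1$, then $F$ large-budget dominates $G$ under $c$.*

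*(b) If $F$ large-budget dominates $G$ under $c$, then $\rho_\gamma(F\to G)\le1$.*

### 4.2 Between fixed and sequential sampling

The next result describes the family of orders and shows that the undecided case $\rho_\gamma=1$ is a knife edge.

**Proposition 1.** *Let $F$ and $G$ satisfy Assumption 1.*

*(a) The rate $\rho_\gamma$ is finite and nondecreasing in $\gamma\in[0,\infty]$. It converges to $\rho_0$ as $\gamma\downarrow0$ and equals $\rho_\infty$ for all sufficiently large $\gamma$.*

*(b) Let $F_i^\theta:=(1-\theta)F_i+\theta U$, where $U$ is uniform on $\mathcal X_F$. Then $\rho_\gamma(F^\theta\to G)$ is strictly increasing in $\theta\in[0,1)$, so it equals one at most once.*

*(c) With two states, (3) reduces to $R_\alpha^\gamma(G)=\max\{-\alpha\cdot d^G(Q):d_k^G(Q)\le\gamma\}$.*

With two states, the criterion can be read from the graph of $\psi_E(s):=\psi_E(1-s,s)$.

- On $(0,1)$, the curve of $F$ must lie below the larger of $\psi_G(s)$ and $-\gamma\max\{s,1-s\}$.
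- To the right of $1$, it must lie above $\psi_G$ up to the point, if there is one, where the tangent to $\psi_G$ passes through $(1,-\gamma)$. From there on it need only lie above that tangent.
- To the left of $0$, the requirement is symmetric.

As $\gamma\downarrow0$, only the slopes at $0$ and $1$ remain, and these are the KL divergences. For large $\gamma$, the entire curves are compared, as in MPST.

## 5 Exact Reproduction

### 5.1 The reproduction theorem

**Theorem 2 (Exact reproduction).** *Let $F$ and $G$ satisfy Assumption 1, and let $0<\gamma<\infty$. If $\rho>\rho_\gamma(F\to G)$, there is $C<\infty$ with the following property. Every policy $(T,Z)$ for $G$ with $\mathbb E_i^Ge^{\gamma T}<\infty$ in all states is reproduced by a policy $(N,Y)$ for $F$ that satisfies*
$$
\mathbb E_i^F\,e^{\gamma N/\rho}\le C\,\mathbb E_i^G\,e^{\gamma T}\qquad\text{for every state }i.\tag{4}
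$$
*If $0<\rho<\rho_\gamma(F\to G)$, no such constant exists.*

The moments on the right of (4) may differ across states by arbitrarily many orders of magnitude. One reproducing policy respects all of them, which is what makes the budget threshold in Theorem 1 independent of the prior.

The two index sets correspond to two tasks. The source $F$ must *dispose* of its own inconclusive histories, and it must *produce* the rare histories of $G$. Below, vectors are compared coordinatewise and $\mathbf 1$ is the vector of ones.

**Proposition 2 (Disposal and production).** *Let $0<\gamma<\infty$ and $\rho>0$.*

*(a) We have $\rho R_\alpha(F)\ge R^\gamma_\alpha(G)$ on $A_+$ if and only if, for every distribution $Q'$ on $\mathcal X_F$ and every state $i$, there are $s\in[0,1]$ and $Q$ with*
$$
s\,d^G(Q)+(1-s)\gamma e_i\le\rho\,d^F(Q').\tag{D}
$$

*(b) We have $\rho R_\alpha(F)\ge R^\gamma_\alpha(G)$ on $A_-$ if and only if, for every state $k$ and every $w=d^G(Q)$, there are $u\ge1$, $r\ge0$, and $Q'$ such that $v:=\rho u\,d^F(Q')+r\mathbf 1$ satisfies*
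$$
v_k=w_k,\qquad v\ge w,\qquad \gamma u-v_j\le(\gamma-w_j)^+\ \text{ for all }j.\tag{P}
$$
*The "if" direction remains true when only $u\ge0$ is required.*

### 5.2 How exact reproduction works

It suffices to reproduce the *record* $z$ of the policy, which is its stopping date together with the empirical distribution of its sample. The construction has four steps, carried out in Appendix B.

**Step 1: Sample to the budget frontier.** A main rule samples $F$ until continuing on the current history would be too expensive in some state. If the sample then looks typical of state $k$, it carries more evidence than any record that is common in state $k$. The rule reports such a record.

**Step 2: Dispose of inconclusive histories.** If the sample is typical of no state, (D) supplies a history of $G$ that is much more likely in every state and lies beyond the frontier of $G$. The original policy must usually have stopped on that history. We report what it would have reported. This contributes only a small fraction of the probability of each record.

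**Step 3: Produce rare records.** With small probability, we select at time zero a record that is rare in some state. We then run a test, supplied by (P), on the same observations as the main rule. Success overrides the main rule, and failure leaves its report in place.

**Step 4: Calibrate.** For each record, a diagonally dominant system gives weights that match its probability in all states. A fixed-point argument makes the weights consistent across records. Conservation of total probability then forces them to be correctly normalized, so no probability is left over for a restart.

## 6 Hard Caps

We now return to linear costs and add a cap. For each integer budget $n$, let $M(n)\ge n$ be an integer, and suppose that $M(n)/n\to\kappa\in[1,\infty]$. A policy is feasible if
$$
\sum_i\mu_i\,\mathbb E_iT\le n\qquad\text{and}\qquad T\le M(n).
$$
Say that $F$ *large-budget dominates $G$ under the cap* if there is $\bar n$ such that, for all $n\ge\bar n$, $F$ yields at least the value of $G$ in every decision problem.

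For finite $\kappa$, let $\rho^+_\kappa$ be the infimum of the numbers $\rho>0$ such that every $Q'$ satisfies at least one of
$$
\rho\,d^F(Q')\ge d^G(Q)\ \text{ for some }Q,\qquad\qquad \kappa\rho\,d_j^F(Q')\ge I_{ij}(G)\ \text{ for all }i\ne j.\tag{5}
$$
Set $\rho_\infty^+:=0$, and define
$$
\rho^-:=\sup_{\alpha\in A_-}\frac{R_\alpha(G)}{R_\alpha(F)},\qquad \rho^{\rm cap}_\kappa:=\max\{\rho^-,\rho_\kappa^+\}.
$$

**Theorem 3 (Ranking under a cap).** *Let $F$ and $G$ satisfy Assumption 1, and let $M(n)/n\to\kappa\in[1,\infty]$. If $\rho_\kappa^{\rm cap}<1$, then $F$ large-budget dominates $G$ under the cap. If $\rho_\kappa^{\rm cap}>1$, it does not.*

A lax cap treats the two tasks differently. Disposal becomes easy: in some state the policy for $G$ must often stop long before the cap, and its early reports can absorb the inconclusive histories of $F$. This is the second alternative in (5). Production does not become easier, because $G$ can be sampled up to the cap with probability $n/M(n)$, and $F$ cannot be sampled for longer.

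At $\kappa=1$ the criterion is the fixed-sample order, $\rho_1^{\rm cap}=\rho_\infty$. At $\kappa=\infty$ it is $\rho^-<1$. The two comparisons in Section 2 show that this last order lies strictly between the fixed-sample order and the KL order.

## 7 Concluding Remarks

The KL and Rényi rankings are the endpoints of one family, indexed by how quickly the cost of a long sample grows. The KL ranking survives every subexponential convex cost, but it does not in general survive a hard cap, however distant.

Several cases remain outside our analysis. We do not decide pairs whose conversion rate is exactly one, and we do not treat costs whose growth rate oscillates. The proofs also use finite signal sets and full support. With unbounded likelihood ratios, the tails of a single observation would interact with $\gamma$.

# Appendix

## A Preliminaries

The letters $C$ and $a$ denote positive constants that may change between lines. They never depend on the policy being reproduced. Let $\bar d$ be the largest value of $\log(1/E_i(x))$ over $E\in\{F,G\}$, $i$, and $x$, so that $0\le d_i^E\le\bar d$. Each $d_i^E$ is continuous and convex, and each difference $d_j^E-d_k^E$ is linear in $Q$.

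### A.1 Types and separation

Let $\hat Q_t$ be the empirical distribution, or *type*, of the first $t$ observations. Their log-likelihood ratio for $k$ against $j$ is $t(d_j-d_k)(\hat Q_t)$. We use four standard facts (see Csiszár and Körner, 2011, Chapter 2).

**(T1)** There are at most $(t+1)^{|\mathcal X|}$ types of length $t$, and each satisfies
$$
(t+1)^{-|\mathcal X|}e^{-td_i(Q)}\le\mathbb P_i(\hat Q_t=Q)\le e^{-td_i(Q)}.
$$

**(T2)** A *cell* of length $t$ and type $Q$ is an event $W\subseteq\{\hat Q_t=Q\}$ of positive probability that is determined by the first $t$ observations and the randomization. (For $t=0$ the type is an arbitrary placeholder.) Likelihood ratios are constant on a cell. Hence $-\log\mathbb P_i(W)=td_i(Q)+r$, with the same $r\ge0$ in all states. Moreover, conditional on $W$, the law of these observations and the randomization does not depend on the state.

**(T3)** For any real $s\in[0,Cn]$ and any $Q$, there are an integer $t$ with $|t-s|\le1$ and a type $\tilde Q$ such that $-\log\mathbb P_i(\hat Q_t=\tilde Q)=s\,d_i(Q)+o(n)$ for all $i$. The error is uniform in $s$ and $Q$. This follows from (T1) and uniform continuity.

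**(T4)** For each $\zeta>0$ there is $\delta\in(0,\zeta]$ such that, for $E\in\{F,G\}$, the inequality $d_k^E(Q)<\delta$ implies
$$
|d_j^E(Q)-d_k^E(Q)-I_{kj}(E)|\le\zeta\quad\text{and}\quad d_j^E(Q)\ge\delta\qquad\text{for all }j\ne k.
$$
We call such a $Q$ *$k$-typical*. By (T1), in state $k$ the last date at which $\hat Q_t$ is not $k$-typical has an exponential tail.

We also use data processing: garbling does not increase $R_\alpha$. This holds because $y\mapsto\prod_iy_i^{\alpha_i}$ is homogeneous of degree one, concave for $\alpha\in A_+$, and convex for $\alpha\in A_-$.

**Lemma A.1 (Separation).** *Fix a full-support prior $\mu$, a budget, and possibly a cap. Suppose $F$ yields at least the value of $G$ in every decision problem with prior $\mu$. Then every finite-signal terminal experiment $H$ of a feasible policy for $G$ is a limit of terminal experiments of feasible policies for $F$ with the same signals.*

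*Proof.* The latter experiments form a convex set, by randomization at time zero. If $H$ is outside its closure, some functional $\sum_{i,z}g_i(z)H_i(z)$ is strictly larger at $H$ than its supremum on that set. Take the signals as actions, with payoffs $g_i(z)/\mu_i$. Then $G$ is strictly more valuable than $F$, a contradiction. ∎

We always discard signals of probability zero. The approximation in Lemma A.1 can then be taken to be within a factor of two, for every signal and every state.

### A.2 Proof of Proposition 1

(a) Expression (2) is nondecreasing in $\gamma$. So is (3), because the range of $u$ shrinks as $\gamma$ grows, while
$$
(\gamma u-m_j)^+=\big(\min\{\gamma(u-1),\ \gamma u-d_j^G(Q)\}\big)^+
$$
increases. Taking $u=1$ gives $R_\alpha^\gamma\le R_\alpha$. Equality holds for all $\alpha$ once $\gamma\ge K\bar d$.

Given $k$, write $\beta_j:=|\alpha_j|$ for $j\ne k$ and $|\beta|:=\sum_{j\ne k}\beta_j$. Near $e_k$, Taylor expansion gives
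$$
R_\alpha(E)=\sum_{j\ne k}\beta_jI_{kj}(E)+O(|\beta|^2).\tag{A.1}
$$
On $A_-^k$ we have $-\alpha\cdot d=\sum_j\beta_j(d_j-d_k)-d_k$. Choosing $Q=E_k$ for the lower bound, we obtain
$$
\sum_{j\ne k}\beta_jI_{kj}(E)\le R_\alpha^\gamma(E)\le R_\alpha(E)\le\bar d\,|\beta|.\tag{A.2}
$$
These bounds, and compactness of the simplex away from its vertices, give $\rho_0\le\rho_\gamma\le\rho_\infty<\infty$ and $\rho_0\le\rho^-$.

Let $\gamma\downarrow0$. On $A_+$, (A.1) bounds the ratio $R^\gamma_\alpha(G)/R_\alpha(F)$ by nearly $\rho_0$ close to the vertices. Elsewhere on $A_+$ the ratio tends to zero uniformly, by (2). On $A_-^k$, consider two cases in (3).

- If $d_k^G(Q)\le\sqrt\gamma$, take $u=1$. The objective is at most $\sum_j\beta_j(I_{kj}(G)+o(1))$.
- Otherwise take $u=\gamma^{-1/2}$. The objective is at most $\sqrt\gamma\,(\bar d+\sqrt\gamma)|\beta|$.

Together with (A.2) for $F$, this proves $\rho_\gamma\to\rho_0$.

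(b) It suffices to show that $\sup_\alpha R_\alpha(F^\theta)/R_\alpha(F)<1$ for $\theta>0$, since the argument can be repeated starting from any $F^\theta$. Convexity gives $I_{kj}(F^\theta)\le(1-\theta)I_{kj}(F)$. This settles $\gamma=0$ and, by (A.1), the limits at the vertices.

For fixed $\alpha\in A_-$, convexity gives $e^{\psi_{F^\theta}}\le(1-\theta)e^{\psi_F}+\theta<e^{\psi_F}$. On $A_+$ both inequalities are reversed.

Finally, if $|\beta|\to\infty$ in $A_-^k$ with $\beta/|\beta|\to b$, then $R_\alpha(E)/|\beta|$ tends to $\log\max_x\big(E_k(x)/\prod_jE_j(x)^{b_j}\big)$, which is positive. This limit is strictly smaller for $F^\theta$ than for $F$, because $\prod_j(F_j^\theta)^{b_j}\ge(1-\theta)\prod_jF_j^{b_j}+\theta U$. Every sequence of indices has a subsequence of one of these three kinds, so the supremum is below one.

(c) Let $j$ be the state other than $k$, and let $x(Q):=d_j^G(Q)-d_k^G(Q)$. If $d_k^G(Q)\le\gamma$, then $u=1$ is forced. Suppose $d_k^G(Q)>\gamma$. If $x(Q)<0$, the objective is negative at $u=1$. If $x(Q)\ge0$, it equals $\beta_jx(Q)/u-\gamma$ at $u=d_k^G(Q)/\gamma$. The mixture $Q/u+(1-1/u)G_k$ has $d_k^G\le\gamma$ and attains at least this value. ∎

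### A.3 Proof of Proposition 2

(a) The vectors that dominate some $s\,d^G(Q)+(1-s)\gamma e_i$ form a closed, convex, upward-closed set. For $\alpha$ in the simplex, the minimum of $\alpha\cdot y$ over this set is $\min\{|\psi_G(\alpha)|,\gamma\alpha_i\}$. By separation, (D) holds for all $Q'$ and $i$ exactly when $\rho\,\alpha\cdot d^F(Q')$ is at least this minimum for all $\alpha$, $Q'$, and $i$. Minimizing over $Q'$ and maximizing over $i$ gives the claim.

(b) Write $m_j:=\max\{\gamma,w_j\}$. Condition (P) is equivalent to
$$
v_k=w_k,\qquad\gamma u\le m_k,\qquad v_j\ge w_j+(\gamma u-m_j)^+\quad(j\ne k).
$$
If it holds and $\alpha\in A_-^k$, then (1) gives
$$
\rho u\,\psi_F(\alpha)\ge-\alpha\cdot v\ge-\alpha\cdot w+\sum_{j\ne k}|\alpha_j|(\gamma u-m_j)^+.
$$
If $u<1$, the inequality between the outer terms remains true with $u=1$. This proves the "if" direction.

Conversely, fix $k$ and $w$. For $\beta\ge0$, let $\alpha:=e_k+\sum_{j\ne k}\beta_j(e_k-e_j)$ and
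$$
\Phi:=-\rho u\,\alpha\cdot d^F(Q')+\alpha\cdot w-\sum_{j\ne k}\beta_j(\gamma u-m_j)^+.
$$
This function is affine in $\beta$. It is continuous and concave in the vector $uQ'$, because $-\alpha\cdot d^F$ is entropy plus a linear function. For $1\le u\le m_k/\gamma$, that vector ranges over a compact convex set.

By hypothesis, the maximum of $\Phi$ is nonnegative for each $\beta\ne0$. At $\beta=0$ it equals $w_k\ge0$. The minimax theorem (Sion, 1958) gives one pair $(u,Q')$ with $\Phi\ge0$ for all $\beta\ge0$. Set $r:=w_k-\rho u\,d_k^F(Q')$ and $v:=\rho u\,d^F(Q')+r\mathbf 1$. Then
$$
\Phi=r+\sum_{j\ne k}\beta_j\big[v_j-w_j-(\gamma u-m_j)^+\big].
$$
Hence $r$ and every bracket are nonnegative, which is (P). ∎

### A.4 The example

Let $F$ be the expert pool and $G$ the crowd pool. Then
$$
e^{\psi_F(s)}-e^{\psi_G(s)}=0.0999\cdot999^{-s}-0.75\cdot3^{-s}+0.9-0.25\cdot3^s+0.0001\cdot999^s.
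$$
By Descartes' rule of signs for exponential sums, this function has at most four real zeros. They are $0$, $s^*\approx0.108$, $1-s^*$, and $1$. Thus $|\psi_F|>|\psi_G|$ except at $0$, at $1$, and on $[s^*,1-s^*]$. The ratio $\psi_G/\psi_F$ has limits below one at $0$, $1$, and $\pm\infty$. In particular, $\rho^-<1$.

Let $\gamma^*:=-\psi_F(s^*)/(1-s^*)\approx0.060$. The Rényi divergence $-\psi_F(s)/(1-s)$ is nondecreasing in $s$, and both curves are symmetric about $1/2$. By (2), $\rho_\gamma<1$ for $\gamma<\gamma^*$. For $\gamma>\gamma^*$, an order slightly above $s^*$ shows that $\rho_\gamma>1$.

For conversion from the trained crowd to the expert pool, letting $s\to\infty$ gives $\rho^-\ge\log999/\log4>1$.

## B Proof of Theorem 2

### B.1 Calibration

Let $H$ be an experiment with a countable signal set and probabilities $h_i(z)>0$. Label each state–signal pair $(k,z)$ either *common* or *rare*, and fix $0<\varepsilon\le1/(8K)$. Suppose the following procedures for $F$ are given, each stopping almost surely.

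For every list of *proposals* $(z_k)_{k\in\Theta}$ with each $(k,z_k)$ common, there is a *main rule*. It stops at a time $\sigma$ and either accepts one state or falls back on some signal. It satisfies
$$
\mathbb P_k^F(\text{accept }k)\ge1-\varepsilon,\qquad \mathbb P_j^F(\text{accept }k)\le\varepsilon\,\frac{h_j(z_k)}{h_k(z_k)}\quad(j\ne k),\tag{B.1}
$$
$$
\mathbb P_i^F(\text{fall back on }z)\le\varepsilon\,h_i(z)\qquad\text{for all }i,z.\tag{B.2}
$$

For every rare pair $(k,z)$, there is a *test* that stops at a time $\tau$ and succeeds with probability $\pi_i(k,z)>0$ in state $i$. With $\bar p(k,z):=h_k(z)/\pi_k(k,z)$, the tests satisfy
$$
\frac{\pi_j(k,z)}{\pi_k(k,z)}\le\varepsilon\,\frac{h_j(z)}{h_k(z)}\quad(j\ne k),\qquad\sum_{(k,z)\text{ rare}}\bar p(k,z)\le\varepsilon.\tag{B.3}
$$

These procedures combine into a policy as follows.

1. At time zero, draw the proposals $z_k\sim\nu_k$ independently. Independently select at most one rare pair, choosing $(k,z)$ with probability $p(k,z)$.
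2. Run the main rule and the selected test on the same observations until both have stopped.
3. If the test succeeds, report its signal. Otherwise report $z_k$ if the main rule accepts $k$, and the fallback signal if it falls back.

**Lemma B.1 (Calibration).** *Under (B.1)–(B.3), there are weights $0\le p\le\bar p$ and distributions $\nu_k\le h_k/(1-4K\varepsilon)$ on $\{z:(k,z)\text{ common}\}$ for which this policy generates exactly $H$.*

*Proof.* The pairs $(p,\nu)$ that satisfy these bounds form a compact convex subset $\mathcal K$ of $\ell^1$. It is nonempty because, by (B.3), the common signals of state $k$ have $h_k$-mass at least $1-\varepsilon$.

Fix $(p,\nu)\in\mathcal K$. For a rare pair, let $a_i(k,z):=\pi_i(k,z)$ and $q(k,z):=p(k,z)$. For a common pair, let $q(k,z):=\nu_k(z)$, and let $a_i(k,z)$ be the probability in state $i$ that $k$ is accepted and no test succeeds, when $z_k$ is set to $z$. For common pairs, $a_k(k,z)\ge1-2\varepsilon$. For all pairs, therefore,
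$$
\frac{a_i(k,z)}{a_k(k,z)}\le2\varepsilon\,\frac{h_i(z)}{h_k(z)}\qquad(i\ne k).
$$
Let $f_i(z)\le\varepsilon h_i(z)$ be the probability of reporting $z$ as a fallback. In state $i$, the policy reports $z$ with probability $f_i(z)+\sum_kq(k,z)a_i(k,z)$.

For each $z$, consider the system
$$
f_i(z)+\sum_k\tilde q(k,z)\,a_i(k,z)=h_i(z)\qquad(i\in\Theta).\tag{B.4}
$$
Substituting $\tilde q(k,z)=y_kh_k(z)/a_k(k,z)$ gives
$$
y_i=1-\frac{f_i(z)}{h_i(z)}-\sum_{k\ne i}\frac{h_k(z)\,a_i(k,z)}{h_i(z)\,a_k(k,z)}\,y_k.
$$
The right side is a contraction that maps $[0,1]^\Theta$ into $[1-2K\varepsilon,1]^\Theta$. The system thus has a unique solution, and it lies in the latter set.

Let $\lambda_k$ be the sum of $\tilde q(k,z)$ over the signals common in state $k$, so that $\lambda_k\ge(1-2K\varepsilon)(1-\varepsilon)$. Define $p':=\tilde q$ on rare pairs and $\nu_k':=\tilde q(k,\cdot)/\lambda_k$ on common pairs. Then $p'\le\bar p$ and
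$$
\nu_k'\le\frac{h_k}{(1-2\varepsilon)(1-2K\varepsilon)(1-\varepsilon)}\le\frac{h_k}{1-4K\varepsilon},
$$
so $(p',\nu')\in\mathcal K$. Each $a_i(k,z)$ and $f_i(z)$ is continuous in $(p,\nu)$. By dominated convergence, the map $(p,\nu)\mapsto(p',\nu')$ is continuous in $\ell^1$. It has a fixed point by Schauder's theorem.

At the fixed point, $\tilde q=q$ on rare pairs and $\tilde q=\lambda_kq$ on common pairs. Both $h_i$ and the law of the report have total mass one. Summing (B.4) over $z$ therefore gives
$$
\sum_k(\lambda_k-1)\,\mathbb P_i^F(k\text{ is accepted and no test succeeds})=0\qquad(i\in\Theta).
$$
The matrix of these probabilities has diagonal entries above $1/2$ and row sums at most one, so it is invertible. Hence every $\lambda_k=1$, and (B.4) says that the policy generates $H$. ∎

### B.2 Records, tests, and fallbacks

Fix a policy $(T,Z)$ for $G$, and let $H$ be the experiment that reports its record $(T,\hat Q_T)$. By (T2), $Z$ can be generated from the record without knowing the state, so it suffices to reproduce $H$. For a record $z=(t,Q)$, write $t(z):=t$ and $w_i(z):=-\log h_i(z)$. Again by (T2), $w(z)=t\,d^G(Q)+r\mathbf 1$ for some $r\ge0$.

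Given $\zeta$ and $\delta$ as in (T4) and a number $t_0$, call $(k,z)$ rare if
$$
t(z)\ge t_0\qquad\text{and}\qquad w_k(z)\ge\delta\,t(z).
$$
A common pair has one of two properties. Either $t(z)<t_0$, in which case $w_j(z)-w_k(z)\le\bar d\,t_0$ for all $j$. Or $w_k(z)<\delta t(z)$, in which case $Q$ is $k$-typical and, for all $j$,
$$
w_j(z)-w_k(z)\le t(z)\big(I_{kj}(G)+\zeta\big),\qquad w_j(z)\le t(z)\big(I_{kj}(G)+2\zeta\big).\tag{B.5}
$$

**Lemma B.2 (Tests).** *Let $0<\gamma<\infty$, suppose (P) holds at rate $\rho_*$, and fix $\rho>\rho_*$ and $\delta,\varepsilon>0$. There are constants $t_0$, $a$, and $C$ such that, for every policy for $G$, the rare pairs have tests satisfying (B.3). Moreover, each test satisfies, for some $n=n(k,z)\ge t(z)$ and all $i$,*
$$
\tau\le\rho n,\qquad\bar p\le e^{-an},\qquad\bar p\,\mathbb E_i^Fe^{\gamma\tau/\rho}\le Ce^{-an}\max\{1,e^{\gamma t(z)}h_i(z)\}.
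$$
*If $\gamma\ge\bar d$, then $n=t(z)$.*

*Proof.* Let $z=(t,Q)$ and $w=w(z)=t\,d^G(Q)+r\mathbf 1$. Apply (P) to $(k,Q)$, multiply by $t$, and add $r\mathbf 1$. With $n:=ut$, this gives $v=\rho_*n\,d^F(Q')+r'\mathbf 1$ with $r'\ge0$ and
$$
v_k=w_k,\qquad v\ge w,\qquad\gamma n-v_j\le(\gamma t-w_j)^+\ \text{ for all }j.\tag{B.6}
$$
If $\gamma\ge\bar d$, then (P) forces $u=1$. In general, the case $j=k$ gives $\gamma n\le\max\{\gamma t,w_k\}$. Since the pair is rare, it follows that $w_k\ge\min\{\delta,\gamma\}\,n$.

*Creating a margin.* Let $\theta':=(\rho-\rho_*)/2$ and $\underline I:=\min_{i\ne j}I_{ij}(F)$. Fix $\theta\in(0,1)$ with $\theta\rho_*\bar d\le\theta'\underline I/2$. Define a number $\ell$ and a distribution $Q''$ by
$$
\ell Q''=(1-\theta)\rho_*Q'+\theta'F_k.
$$
Then $\theta'\le\ell\le\rho-\theta'$. Convexity of $d_k^F$ and linearity of $d_j^F-d_k^F$ give, for a constant $a_0>0$ and all $j\ne k$,
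$$
n\ell\,d_k^F(Q'')\le(1-\theta)v_k\le v_k-a_0n,
$$
$$
n\ell\,(d_j^F-d_k^F)(Q'')=(1-\theta)(v_j-v_k)+n\theta'I_{kj}(F)\ge v_j-v_k+a_0n.
$$

*The test.* Fix a block length $m$, and let $Q_m$ be a type of length $m$ nearest to $Q''$. The test examines up to $L:=\lfloor n\ell/m\rfloor$ consecutive blocks. It fails at the first block whose type is not $Q_m$, and succeeds if there is none. By (T1) and uniform continuity, choosing first $m$ and then $t_0$ large ensures that $L\ge1$ and $|\log\pi_i+n\ell\,d_i^F(Q'')|\le a_0n/4$ for all $i$. Therefore
$$
\bar p\le e^{-a_0n/2},\qquad\frac{\pi_j}{\pi_k}\le e^{-a_0n/2}\,\frac{h_j(z)}{h_k(z)}\quad(j\ne k),\qquad\bar p\,\pi_i\le e^{-v_i}\quad(i\in\Theta).
$$
There are polynomially many records of each length, so (B.3) holds for large $t_0$.

*The cost.* Block $l$ is examined with probability $\pi_i^{(l-1)/L}$. Hence
$$
\mathbb E_i^Fe^{\gamma\tau/\rho}\le\sum_{l=1}^Le^{\gamma lm/\rho}\pi_i^{(l-1)/L}\le Le^{\gamma m/\rho}\max\{1,e^{\gamma Lm/\rho}\pi_i\}.\tag{B.7}
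$$
By (B.6) and $Lm\le(\rho-\theta')n$,
$$
\bar p\,e^{\gamma Lm/\rho}\pi_i\le e^{-\gamma\theta'n/\rho}\,e^{\gamma n-v_i}\le e^{-\gamma\theta'n/\rho}\max\{1,e^{\gamma t}h_i(z)\}.
$$
Multiplying (B.7) by $\bar p$ and absorbing $L\le\rho n$ into a smaller exponent proves the last bound. ∎

**Lemma B.3 (Fallbacks).** *Partition the event on which a main rule falls back into cells $W'$. Suppose each $W'$ is assigned a cell for $G$ of the form $W=\{T\le t,\ \hat Q_t=Q\}$, with*
$$
\mathbb P_i^F(W')\le\varepsilon_{W'}\,\mathbb P_i^G(W)\ \text{ for all }i,\qquad\sum_{W'}\varepsilon_{W'}\le\varepsilon.
$$
*Then the fallback signals can be chosen to satisfy (B.2).*

*Proof.* On $W'$, draw a record from its conditional law given $W$, which does not depend on the state by (T2). The probability of $z$ contributed in state $i$ is at most $\mathbb P_i^F(W')\,h_i(z)/\mathbb P_i^G(W)\le\varepsilon_{W'}h_i(z)$. Sum over $W'$. ∎

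### B.3 Reproduction at rates above $\rho_\gamma$

Let $\rho_*:=\rho_\gamma$, and choose $\rho_*<\rho_2<\rho_1<\rho$. By Propositions 1 and 2, conditions (D) and (P) hold at rate $\rho_*$, and $I_{kj}(G)\le\rho_*I_{kj}(F)$ for all $k,j$. Choose $\zeta>0$ with
$$
(\rho_2+2)\zeta\le\gamma\Big(1-\frac{\rho_2}{\rho_1}\Big),\qquad\frac{\rho_*I_{kj}(F)+\zeta}{\rho_2}<I_{kj}(F)-\zeta\quad(j\ne k).\tag{B.8}
$$
Take $\delta$ from (T4), set $\varepsilon:=1/(8K)$, and take $t_0$ and the tests from Lemma B.2.

Let $B_i:=\mathbb E_i^Ge^{\gamma T}\ge1$ and $b_i:=b+\log B_i$, where $b$ is a large constant that does not depend on the policy. The main rule stops at the first date $\sigma$ at which
$$
\gamma\sigma/\rho_1-\sigma\,d_i^F(\hat Q_\sigma)\ge b_i\qquad\text{for some }i.\tag{B.9}
$$
It accepts $k$ if $\hat Q_\sigma$ is $k$-typical, and otherwise falls back. Note that $\sigma\ge\rho_1b/\gamma$. By (T1),
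$$
\mathbb P_i^F(\sigma>t)\le(t+1)^{|\mathcal X_F|}e^{b_i-\gamma t/\rho_1},\qquad\text{so}\qquad\mathbb E_i^Fe^{\gamma\sigma/\rho}\le CB_i.\tag{B.10}
$$

*Verifying (B.1).* The first inequality holds for large $b$, by (T4). On the event that $k$ is accepted, the log-likelihood ratio for $k$ against $j$ is at least $\sigma(I_{kj}(F)-\zeta)$. By a change of measure, the second inequality follows if, on this event,
$$
\sigma\big(I_{kj}(F)-\zeta\big)\ge w_j(z)-w_k(z)+\log(1/\varepsilon)\qquad\text{for every common }(k,z).\tag{B.11}
$$
If $t(z)<t_0$, this holds for large $b$.

Otherwise (B.5) applies. Let $i$ satisfy (B.9), and put $g:=\gamma/\rho_1-I_{ki}(F)+\zeta$, where $I_{kk}=0$. Typicality gives $b_i\le\sigma g$, so $g>0$. Since $e^{\gamma t(z)}h_i(z)\le B_i$, inequalities (B.5) and (B.8) give
$$
\sigma g\ge\gamma t(z)-w_i(z)\ge t(z)\big(\gamma-\rho_*I_{ki}(F)-2\zeta\big)\ge t(z)\,\rho_2\,g.
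$$
Thus $t(z)\le\sigma/\rho_2$. The first part of (B.5) and the second part of (B.8) now yield (B.11) for large $b$.

*Verifying (B.2).* Consider a fallback cell $W'=\{\sigma=t',\ \hat Q_{t'}=Q'\}$, and let $i$ satisfy (B.9) on it. Put $v:=t'd^F(Q')$. Then $v\ge\delta t'\mathbf 1$ and $\mathbb P_l^F(W')\le e^{-v_l}$ for all $l$. Multiplying (D) by $t'/\rho_*$ gives $\tilde t\in[0,t'/\rho_*]$ and $Q$ with
$$
\tilde t\,d^G(Q)\le v,\qquad\gamma\tilde t-\tilde t\,d_i^G(Q)\ge\frac{\gamma t'}{\rho_*}-v_i\ge b_i+\gamma t'\Big(\frac1{\rho_*}-\frac1{\rho_1}\Big).
$$
Replace $\tilde t$ by $(1-\theta)\tilde t$, where $\theta:=(1-\rho_*/\rho_1)/2$. The first inequality acquires a margin of $\theta\delta t'$, and the second keeps half of its margin over $b_i$. By (T3), for large $b$ there are an integer $t$ and a type $\tilde Q$ with
$$
\mathbb P_l^G(\hat Q_t=\tilde Q)\ge e^{-v_l+\theta\delta t'/2}\ \text{ for all }l,\qquad e^{\gamma t}\,\mathbb P_i^G(\hat Q_t=\tilde Q)\ge2B_i.
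$$

Markov's inequality gives $\mathbb P_i^G(T>t)\le B_ie^{-\gamma t}$. Hence $W:=\{T\le t,\ \hat Q_t=\tilde Q\}$ has at least half the probability of $\{\hat Q_t=\tilde Q\}$ in state $i$. By (T2), the same is true in every state. Lemma B.3 therefore applies with $\varepsilon_{W'}=2e^{-\theta\delta t'/2}$. These numbers sum to at most $\varepsilon$ for large $b$.

*Conclusion.* Lemma B.1 gives a policy that reproduces the record and stops at $N=\max\{\sigma,\tau\}$, where $\tau=0$ if no test is selected. By (B.10) and Lemma B.2,
$$
\mathbb E_i^Fe^{\gamma N/\rho}\le CB_i+\sum_{(k,z)\text{ rare}}Ce^{-a\,t(z)}B_i\le CB_i.\qquad∎
$$

### B.4 Sharpness

The following lemma proves the last claim of Theorem 2. It also covers approximate reproduction, which Theorem 1 requires.

**Lemma B.4.** *Let $0<\gamma<\infty$ and $\rho>0$. Suppose there is $C$ such that every bounded, finite-signal policy for $G$ has its signal probabilities matched within a factor of two, in every state, by a policy for $F$ satisfying (4). Then $\rho\ge\rho_\gamma$.*

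*Proof.* By Proposition 2, it suffices to verify (P), with $u\ge0$, and (D).

*Production.* Fix $k$ and $Q$. Choose types $Q_m\to Q$ of length $m$, and let $w_i^m:=-m^{-1}\log\mathbb P_i^G(\hat Q_m=Q_m)$. Then $w^m\to d^G(Q)$.

For fixed $m$ and $n=Lm$, run on $G$ the test that requires $L$ consecutive blocks of type $Q_m$ and stops at the first failure. It succeeds with probability $e^{-nw_i^m}$. As in (B.7),
$$
\mathbb E_i^Ge^{\gamma T}\le Le^{\gamma m}e^{n(\gamma-w_i^m)^+}.
$$
Take a matching policy for $F$, and partition the event that it reports success by stopping date $t'$ and type $Q'$. By (T1), some cell $W'$ satisfies
$$
\mathbb P_k^F(W')\ge\tfrac14(t'+1)^{-|\mathcal X_F|-2}e^{-nw_k^m}.
$$
Put $u:=t'/(\rho n)$ and $v_j:=-n^{-1}\log\mathbb P_j^F(W')$. By (T2), $v=\rho u\,d^F(Q')+r\mathbf 1$ with $r\ge0$. The choice of $W'$, the matching, and (4) give, respectively,
$$
v_k\le w_k^m+\frac{C\log(t'+2)}n,\qquad v_j\ge w_j^m-o(1),\qquad\gamma u-v_j\le(\gamma-w_j^m)^++o(1).
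$$
The first and third inequalities, at $j=k$, bound $u$ and $r$. Taking subsequential limits as $n\to\infty$ and then as $m\to\infty$ gives (P).

*Disposal.* Fix $Q'$ and $i$, and put $v:=\rho\,d^F(Q')$. If $v_i\ge\gamma$, then (D) holds with $s=0$. Otherwise fix $0<\theta<\gamma-v_i$ and an integer $L$ with $L\min_Q\max_ld_l^G(Q)>\max_lv_l$. Such an $L$ exists because the distributions $G_l$ are distinct.

Sample $G$ until $\gamma t-t\,d_i^G(\hat Q_t)\ge n(\gamma-v_i-\theta)$ or $t=Ln$, and report the record. By (T1),
$$
\mathbb E_i^Ge^{\gamma T}\le e^{n(\gamma-v_i-\theta)+o(n)}.
$$
Let $t':=\lceil\rho n\rceil$. By Markov's inequality, a matching policy for $F$ has $\mathbb P_i^F(N>t')\le e^{-n(v_i+\theta)+o(n)}$.

Choose types $Q_n'\to Q'$ of length $t'$. The cell $\{N\le t',\ \hat Q_{t'}=Q_n'\}$ then has probability $e^{-nv_l+o(n)}$ in state $l=i$, and hence, by (T2), in every state $l$. There are only polynomially many records, so some record $(t,Q)$ is reported with conditional probability $e^{-o(n)}$ on this cell. The matching and (T1) imply
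$$
t\,d^G(Q)\le nv+o(n).
$$
By the choice of $L$, this forces $t<Ln$ for large $n$. The record therefore satisfies the first stopping condition.

Divide by $n$ and take subsequential limits as $n\to\infty$ and then as $\theta\downarrow0$. We obtain $s\ge0$ and $Q$ with $s\,d^G(Q)\le v$ and $\gamma s-s\,d_i^G(Q)\ge\gamma-v_i$. Then (D) holds with $\min\{s,1\}$. ∎

## C Proofs of Theorems 1 and 3

### C.1 A second main rule

For subexponential costs and for caps, the factor $C$ in (4) is too crude. We use a main rule that stops as soon as it has enough evidence for the proposed record.

**Lemma C.1.** *(a) Let $c$ have growth rate zero, and let $\rho_0<\rho<1$. There is $C$ such that every bounded policy for $G$ is reproduced by a policy for $F$ with*
$$
\mathbb E_i^Fc(N)\le\rho\,\mathbb E_i^Gc(T)+C\qquad\text{for all }i.
$$

*(b) Let $M(n)/n\to\kappa$ and $\rho_\kappa^{\rm cap}<\rho<1$. There is $C$ such that, for all large $n$, every policy for $G$ with $T\le M(n)$ and $\min_i\mathbb E_i^GT\le n$ is reproduced by a policy for $F$ with*
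$$
N\le\rho M(n),\qquad\mathbb E_i^FN\le\rho\,\mathbb E_i^GT+C\quad\text{for all }i.
$$

*Proof.* In (b), write $c(t)=t$ and $M=M(n)$. Choose $\rho_*<\rho_1<\rho$, with $\rho_*>\rho_0$ in (a) and $\rho_*>\rho_\kappa^{\rm cap}\ge\rho_0$ in (b). Choose $\zeta$ with
$$
\frac{\rho_*I_{kj}(F)+\zeta}{\rho_1}<I_{kj}(F)-\zeta\qquad(j\ne k),
$$
and choose $\varepsilon\le1/(8K)$ with $\rho_2:=(1-4K\varepsilon)\rho>\rho_1$.

Apply Lemma B.2 with $\gamma=K\bar d$, for which (P) holds at every rate at least $\rho^-$. The tests have $\bar p\le e^{-a\,t(z)}$. Their lengths are at most $Ct(z)$ in (a) and at most $\rho\,t(z)$ in (b).

Let $t_1$ be a large constant. Given the proposals, the main rule stops at the first date $t'\ge t_1$ at which, for some $k$, the type $\hat Q_{t'}$ is $k$-typical and $t'\ge\rho_1t(z_k)$. It then accepts $k$. In (a) it never falls back. In (b) it falls back if it has not accepted by date $M':=\lfloor\rho M\rfloor$, and we take $n$ large enough that $M'\ge\max\{t_1,\rho_1M\}$.

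*Verifying (B.1).* For large $t_1$, (T4) gives the first inequality. The bound $t(z_k)\le\sigma/\rho_1$, the choice of $\zeta$, and (B.5) give (B.11) for $z=z_k$. This implies the second inequality.

*Verifying (B.2) in (b).* A fallback cell has length $M'$ and a type $Q'$ with $d^F(Q')\ge\delta\mathbf 1$. Fix $\theta>0$ with $(1+\theta)\rho_*<\rho$. We find a cell $W=\{T\le t,\ \hat Q_t=Q\}$ such that, uniformly,
$$
-\log\mathbb P_l^G(W)\le(1+\theta)\rho_*M\,d_l^F(Q')+o(M)\qquad\text{for all }l.\tag{C.1}
$$
Lemma B.3 then applies for large $n$, with $\varepsilon_{W'}=e^{-aM}$.

If the first alternative in (5) holds at rate $\rho_*$, take $t=M$ and apply (T3). The event $T\le M$ is certain, so (C.1) follows.

Otherwise, either the second alternative holds or $\kappa=\infty$. Choose $i$ with $\mathbb E_i^GT\le n$, and let $t:=\lceil(1+\theta)n\rceil$. Then $\mathbb P_i^G(T\le t)\ge\theta/(1+\theta)$. By (T1), some type $Q$ with $d_i^G(Q)\le t^{-1/2}$ gives a cell $W$ with $\mathbb P_i^G(W)\ge e^{-o(t)}$. By (T2),
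$$
-\log\mathbb P_l^G(W)\le t\,I_{il}(G)+o(t)\qquad\text{for all }l.
$$
For finite $\kappa$, the second alternative in (5) gives (C.1). For $\kappa=\infty$, (C.1) holds because $t=o(M)$.

*The cost.* Apply Lemma B.1. Let $J_i$ be the last date at which the type is not $i$-typical, or zero if there is none. Then $\sigma\le\max\{t_1,\lceil\rho_1t(z_i)\rceil,J_i+1\}$, so
$$
c(N)\le c(t_1)+c\big(\lceil\rho_1t(z_i)\rceil\big)+c(J_i+1)+c(\tau).
$$
In state $i$, the last two terms have uniformly bounded expectations, because $J_i$ and $\tau$ have exponential tails and $c$ is subexponential.

Convexity and $c(0)=0$ give $c(\lceil\rho_1t\rceil)\le\rho_2c(t)+C$. Since $\nu_i\le h_i/(1-4K\varepsilon)$, the second term has expectation at most $\rho\,\mathbb E_i^Gc(T)+C$. In (b), both $\sigma$ and $\tau$ are at most $\rho M$. ∎

At $\kappa=1$, the second alternative in (5) implies the first, with $Q=G_i$. By the separation argument of Proposition 2(a), the first alternative holds for every $Q'$ exactly when $\rho R_\alpha(F)\ge R_\alpha(G)$ on $A_+$. Thus $\rho_1^{\rm cap}=\rho_\infty$. Taking $T=M(n)=n$ in Lemma C.1(b) gives
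$$
\rho_\infty<\rho<1\quad\Longrightarrow\quad G^{\otimes n}\text{ is a garbling of }F^{\otimes\lfloor\rho n\rfloor}\text{ for all large }n.\tag{C.2}
$$

### C.2 Proof of Theorem 1

*Sufficiency.* Fix $\rho\in(\rho_\gamma,1)$. It is enough to find $\theta<1$ and $C$ such that every bounded policy for $G$ is reproduced with
$$
\mathbb E_i^Fc(N)\le\theta\,\mathbb E_i^Gc(T)+C\qquad\text{for all }i.\tag{C.3}
$$
Averaging under any prior then gives dominance with $\bar B=C/(1-\theta)$.

For $\gamma=0$, (C.3) is Lemma C.1(a).

For $0<\gamma<\infty$, apply Theorem 2 with exponent $\gamma\sqrt\rho$, whose conversion rate is at most $\rho_\gamma$. This gives
$$
\mathbb E_i^Fe^{\gamma N/\sqrt\rho}\le C\,\mathbb E_i^Ge^{\gamma\sqrt\rho\,T}.
$$
Since $c(t)\le Ce^{\gamma t/\sqrt\rho}$ and $e^{\gamma\sqrt\rho\,t}=o(c(t))$, (C.3) follows.

For $\gamma=\infty$, use (C.2) to generate observations of $G$ in blocks of a fixed length $m$, and run the original policy on them. Then $N\le\rho T+m$. Convexity gives (C.3) for any $\theta\in(\rho,1)$.

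*Necessity.* Suppose dominance holds with threshold $\bar B$.

**Case $\gamma=0$.** Take $n$ with $c(n)\ge\bar B$, the budget $c(n)$, and a full-support prior with $\mu_i=1-\theta$. Every feasible policy for $F$ has
$$
\mathbb E_i^Fc(N)\le\frac{c(n)}{1-\theta}\le c\Big(\frac n{1-\theta}\Big).
$$
Jensen's inequality gives $\mathbb E_i^FN\le n/(1-\theta)$. By Wald's identity and data processing, the terminal experiment of such a policy has $I_{ij}$ at most $nI_{ij}(F)/(1-\theta)$. By Lemma A.1, the same bound holds for $G^{\otimes n}$. Letting $\theta\downarrow0$ gives $\rho_0\le1$.

**Case $0<\gamma<\infty$.** Fix $0<\gamma_-<\gamma<\gamma_+$, and choose $C_0\ge\bar B$ with $c(t)\le C_0e^{\gamma_+t}$. Given a bounded, finite-signal policy for $G$, put $B_i:=\mathbb E_i^Ge^{\gamma_+T}\ge1$. Take the prior $\mu_i:=\lambda/B_i$, where the normalizing constant satisfies $\lambda\ge1/K$.

The policy is feasible at the budget $C_0K\lambda\ge\bar B$. At this budget, every feasible policy for $F$ satisfies $\mathbb E_i^Fc(N)\le C_0KB_i$. Since $e^{\gamma_-t}\le C(1+c(t))$, it also satisfies $\mathbb E_i^Fe^{\gamma_-N}\le CB_i$.

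By Lemma A.1, the hypothesis of Lemma B.4 holds with exponent $\gamma_+$ and rate $\gamma_+/\gamma_-$. Hence $\rho_\gamma\le\rho_{\gamma_+}\le\gamma_+/\gamma_-$. Letting $\gamma_\pm\to\gamma$ gives $\rho_\gamma\le1$.

**Case $\gamma=\infty$.** Fix $\theta>0$. There are arbitrarily large integers $n$ with $c((1+\theta)n)\ge e^{2\bar dn}c(n)$. Otherwise, summing along the sequence $n_{r+1}=\lfloor(1+\theta)n_r\rfloor$ would give $\log c(n_r)=O(n_r)$.

For such an $n$, take the uniform prior and the budget $c(n)$. By Lemma A.1, some feasible policy for $F$ matches $G^{\otimes n}$ within a factor of two. Markov's inequality gives $\mathbb P_i^F(N>(1+\theta)n)\le Ke^{-2\bar dn}$.

Every signal of $G^{\otimes n}$ has probability at least $e^{-\bar dn}$. For large $n$, truncating the policy at $\lfloor(1+\theta)n\rfloor$ therefore leaves all probabilities within a factor of four. Data processing gives
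$$
(1+\theta)\,n\,R_\alpha(F)\ge n\,R_\alpha(G)-\|\alpha\|_1\log4.
$$
Letting $n\to\infty$ and then $\theta\downarrow0$ gives $\rho_\infty\le1$. ∎

### C.3 Proof of Theorem 3

*Sufficiency.* A feasible policy for $G$ has $\min_i\mathbb E_i^GT\le n$. Lemma C.1(b) reproduces it within the cap, with prior-expected sample size at most $\rho n+C$. This is at most $n$ for all large $n$.

*Necessity.* Suppose dominance holds, and write $M=M(n)$. Under the uniform prior, consider the policy that takes and reports $M$ observations of $G$ with probability $n/M$, and otherwise takes none. By Lemma A.1, its terminal experiment is a limit of garblings of $F^{\otimes M}$. For $\alpha\in A_-$, data processing gives
$$
e^{M\psi_F(\alpha)}\ge\frac nM\,e^{M\psi_G(\alpha)}.
$$
Taking logarithms, dividing by $M$, and letting $n\to\infty$ gives $\rho^-\le1$.

It remains to rule out $\rho_\kappa^+>1$ for finite $\kappa$. In that case, some $Q'$ violates both alternatives in (5) at $\rho=1$. By compactness, $\max_l\{d_l^G(Q)-d_l^F(Q')\}$ is bounded below by a positive constant over all $Q$. There are also states $i\ne j$ and a small $\zeta>0$ with
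$$
\kappa\,d_j^F(Q')<(1-\zeta)\big(I_{ij}(G)-\zeta\big).
$$

Consider the policy for $G$ that stops at date $\lfloor(1-\zeta)n\rfloor$ if the type is $i$-typical, stops at $M$ otherwise, and reports its record. It is feasible for large $n$ under any full-support prior with $(1-\mu_i)\kappa<\zeta/2$. For large $n$, every record $z$ has a state $l$ with
$$
h_l(z)\le e^{-M(d_l^F(Q')+a)},\tag{C.4}
$$
where $a>0$ is fixed. For records of length $M$, this follows from the compactness bound. For early records, it holds with $l=j$.

By Lemma A.1, some policy for $F$ with $N\le M$ matches these probabilities within a factor of two. Choose types $Q_M'\to Q'$ of length $M$. There are polynomially many records, so on the cell $\{\hat Q_M=Q_M'\}$ this policy reports some record $z$ with conditional probability $e^{-o(M)}$. That probability is the same in all states. Hence $h_l(z)\ge e^{-Md_l^F(Q')-o(M)}$ for every $l$, which contradicts (C.4). ∎
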